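\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\rd}{{\mathrm d}}
\newcommand{\KL}{{\mathrm {KL}}}
\newcommand{\Id}{{\mathrm {Id}}}
\newcommand{\E}{{\mathbb E}}

\title[A short proof that forward Euler can fail]{A short proof that forward Euler can fail for Wasserstein gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Xu and Li found a Wasserstein gradient flow of the KL divergence whose forward-Euler iterates keep their energy above $0.019$ for all step sizes in $(0,1)$. This note gives a short proof of their theorem. A single log-density ratio is differentiated to find the iterates and averaged to find their energy, and the inequality $\ln t\leq t-1$ finishes the argument. The resulting constant, $0.0297\ldots$, is the best possible.
\end{abstract}

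\maketitle

\smallskip
\noindent \textbf{Keywords.} Wasserstein gradient flow, forward Euler, relative entropy

\section{Introduction}
A common way to minimize a functional $F$ over probability measures is to follow its Wasserstein gradient flow~\cite{JKO98,AGS08},
\begin{equation}\label{eqn:GF}
\partial_t\rho=\nabla\cdot\left(\rho\nabla\frac{\delta F}{\delta\rho}\right)\,.\tag{WGF}
\end{equation}
Particles in this flow travel with velocity $-\nabla\frac{\delta F}{\delta\rho}$. Holding each particle's velocity fixed for a time $h_k$ gives the forward-Euler scheme
\begin{equation}\label{eqn:FE}
\rho_{k+1}=(T_k)_\sharp\rho_k\,,\qquad T_k=\Id-h_k\nabla\left.\frac{\delta F}{\delta\rho}\right|_{\rho_k}\,.\tag{FE}
\end{equation}

Xu and Li~\cite{XL24} showed by two examples that this scheme can fail when $F$ is the Kullback--Leibler (KL) divergence against a smooth log-concave target. In the first, one step destroys the continuity of the density. The second carries their main result, \cite[Theorem 1]{XL24}, which reappears as \cite[Theorem 3.3]{XL25}: although $\min F=0$, every iterate has $F(\rho_k)>0.019$.

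Both papers prove the theorem in three stages. The density of $\rho_k$ is computed first; in~\cite{XL24} this is done by inverting each $T_k$, taking the Jacobian, and deriving recursions for three coefficients. Pinsker's inequality then bounds the energy from below through total variation. Finally, an expression in the error function is evaluated numerically. Its value is $0.01901\ldots$, so this step needs high accuracy.

We follow a particle instead. Outside $(-1,1)$ its position is an affine function of one exponential random variable, and it remains so at every step. Mass is then conserved automatically, and there are no inverse maps or normalizing coefficients to track. The energy is the mean of a quadratic polynomial in that variable, so neither Pinsker's inequality nor the error function is needed. The resulting bound is sharp, which leaves enough room to compare it with $0.019$ by hand.

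The examples are due to Xu and Li, and so is the observation that the iterates keep a Gaussian core and exponential tails. We reprove that observation below in location--scale form. Their later paper also uses an explicit formula for the energy, \cite[Lemma C.7]{XL25}, to plot it numerically. What this note adds is the short derivation and the direct minimization of the energy.

Section~\ref{sec:prelim} fixes conventions. Section~\ref{sec:counterexamples} treats the two examples. The theorem is proved under Example 2, independently of Example 1 and of any cited result.

\section{Basics and notation}\label{sec:prelim}

\subsection{Measures and particles}
All measures are probability measures on $\mathbb{R}$ with finite second moment. The pushforward $T_\sharp\rho$ is the law of $T(X)$ when $X$ has law $\rho$. We write $Y$ for a random variable with density $e^{-y}$ on $(0,\infty)$. Thus $\E Y=1$ and $\E Y^2=2$, and for $s>0$ the variable $c+sY$ has density $e^{-y}/s$ at the point $c+sy$, $y>0$.

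\subsection{The KL energy}
Let the target have density $e^{-U}$ with $U$ smooth, let $\rho$ have density $p$, and let $\ell=\ln p+U$ be the logarithm of their ratio. The energy $F(\rho)=\KL(\rho\vert e^{-U})$ and the map in~\eqref{eqn:FE} with step $h$ are
\begin{equation}\label{eqn:basic}
F(\rho)=\int\ell\,\rd\rho\,,\qquad T(x)=x-h\,\ell'(x)\,.
\end{equation}
As in~\cite{XL24,XL25}, $\ell'$ is the pointwise derivative, which only needs to exist $\rho$-almost everywhere.

For the statements about regularity, $D(\vert\partial F\vert)$ denotes the set of measures at which $F$ has finite Wasserstein slope. By \cite[Theorem 10.4.9]{AGS08}, $\rho\in D(\vert\partial F\vert)$ implies $pe^{U}\in W^{1,1}_{\mathrm{loc}}(\mathbb{R})$, so that $p$ has a continuous version.

\section{The counter-examples}\label{sec:counterexamples}

\subsection{Examples}

\subsubsection*{Example 1: A critical point of the pushforward map}
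Let $U(x)=\frac{x^2}{2}+\frac{x^4}{4}+\mathrm{const}$ and let $\rho_0$ be the standard Gaussian. The conclusion of \cite[Proposition 1]{XL24} can be reached without computing the new density.

\begin{proposition}
For every step $h>0$, the measure $\rho_1$ has a density with no continuous version. Hence $\rho_1\notin D(\vert\partial F\vert)$.
\end{proposition}
\begin{proof}
By~\eqref{eqn:basic}, $T(x)=x-hx^3$. This is a local diffeomorphism away from $\pm x_0$, where $x_0=(3h)^{-1/2}$, so $\rho_1$ has a density. Since $T'(x_0)=0$, the interval $T([x_0,x_0+\epsilon])$ has length $O(\epsilon^2)$ as $\epsilon\downarrow0$. Its $\rho_1$-mass is at least $\rho_0([x_0,x_0+\epsilon])$, which is of order $\epsilon$. The density is therefore essentially unbounded near $T(x_0)$.
\end{proof}

\subsubsection*{Example 2: An energy gap at every step}
Let $U(x)=\frac{x^2}{2}+\ln\sqrt{2\pi}$, so that the target is the standard Gaussian.\footnote{The additive constant is printed as $\ln(2\sqrt{\pi})$ in~\cite{XL24}, while the proof there uses $\ln\sqrt{2\pi}$. The printed value gives the same iterates and a larger $F$, so the lower bound below covers it too.} Let $\rho_0$ have density
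\[
p_0(x)=\frac1{D_0}\begin{cases}e^{-x^2/2}&|x|<1\,,\\ e^{1/2-|x|}&|x|\geq1\,,\end{cases}
\qquad D_0=\int_{-1}^1e^{-x^2/2}\,\rd x+\frac{2}{\sqrt e}\,,
\]
and run~\eqref{eqn:FE} with arbitrary steps $h_k\in(0,1)$. Put
\[
w=\rho_0(\{|x|\geq1\})=\frac{2}{\sqrt e\,D_0}\,,\qquad L=\ln\frac{D_0}{\sqrt{2\pi}}\,.
\]
For $0<s\leq1\leq c$, let $\mu_{c,s}$ be the measure that agrees with $\rho_0$ on $(-1,1)$ and distributes the remaining mass $w$ according to the law of $\pm(c+sY)$, half for each sign. In particular $\rho_0=\mu_{1,1}$.

\begin{proposition}\label{prop:family}
Let $0<s\leq1\leq c$.
\begin{itemize}
\item A step of size $h\in(0,1)$ sends $\mu_{c,s}$ to $\mu_{\tilde c,\tilde s}$, where
\begin{equation}\label{eqn:step}
\tilde c=(1-h)c+\frac hs\geq1\,,\qquad \tilde s=(1-h)s\in(0,1]\,.
\end{equation}
\item The energy of $\mu_{c,s}$ is
\begin{equation}\label{eqn:energy}
F(\mu_{c,s})=w\left(\frac{c^2-1}{2}+cs+s^2-1-\ln s\right)-L\,.
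\end{equation}
\end{itemize}
\end{proposition}

We first deduce the theorem of Xu and Li, with a better constant, and then prove the proposition.

\begin{theorem}\label{thm:main}
For all steps $h_0,h_1,\ldots\in(0,1)$ and all $k\geq0$,
\[
F(\rho_k)\geq w\left(\ln2-\tfrac14\right)-L>0.02\,.
\]
\end{theorem}
\begin{proof}
By~\eqref{eqn:step} and induction, $\rho_k=\mu_{c,s}$ for some $0<s\leq1\leq c$. Inserting $c\geq1$ and $\ln(2s)\leq2s-1$ in~\eqref{eqn:energy} gives the first inequality:
\[
F(\rho_k)\geq w\left(s^2-s+\ln2\right)-L\geq w\left(\ln2-\tfrac14\right)-L\,.
\]
For the second, integrate $e^{-x^2/2}\leq1-\frac{x^2}{2}+\frac{x^4}{8}$ and use $2/\sqrt e=1.2130\ldots$ to get $D_0\leq\frac{103}{60}+\frac2{\sqrt e}<2.93$. Hence
\[
w>\frac{1.21}{2.93}>0.41\,,\qquad e^L<\frac{2.93}{2.5}=1.172<1+0.16+\frac{0.16^2}{2}<e^{0.16}\,.
\]
Since $\ln2>0.69$, the bound exceeds $0.41\cdot0.44-0.16=0.0204$.
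\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
At $x=\pm(c+sy)$ with $y>0$, the density of $\mu_{c,s}$ is $\frac{w}{2s}e^{-y}=\frac1{D_0s}e^{-y-1/2}$. Its log-density ratio is therefore
\begin{equation}\label{eqn:ratio}
\ell(x)=-L+\begin{cases}0&|x|<1\,,\\[2pt] \frac{x^2-1}{2}-\frac{|x|-c}{s}-\ln s&|x|>c\,,\end{cases}
\end{equation}
and these two regions carry all the mass.

\emph{Differentiate~\eqref{eqn:ratio}.} The map $T=\Id-h\ell'$ is odd, fixes every point of $(-1,1)$, and equals $(1-h)x+h/s$ for $x>c$. So $T(c+sY)=\tilde c+\tilde sY$. Here $\tilde c\geq1$ because it is a convex combination of $c\geq1$ and $1/s\geq1$. This proves the first claim.

\emph{Average~\eqref{eqn:ratio}.} By~\eqref{eqn:basic},
\[
F(\mu_{c,s})=-L+w\,\E\left[\frac{(c+sY)^2-1}{2}-Y-\ln s\right]\,,
\]
which is~\eqref{eqn:energy} because $\E Y=1$ and $\E Y^2=2$.
\end{proof}

\subsection{The bound is sharp, and the energy diverges}
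The same two formulas settle how small the energy in Example 2 can be, and how it behaves over long times.

\begin{proposition}
The lower bound $w(\ln2-\frac14)-L=0.0297\ldots$ in Theorem~\ref{thm:main} is attained at $k=1$ when $h_0=\frac12$. Moreover, for any steps in $(0,1)$,
\[
F(\rho_k)\geq w\,(h_0+\dots+h_{k-1}-1)-L\,,
\]
so $F(\rho_k)\to\infty$ whenever $\sum_kh_k=\infty$.
\end{proposition}
\begin{proof}
If $h_0=\frac12$, then $\rho_1=\mu_{1,1/2}$ by~\eqref{eqn:step}, and~\eqref{eqn:energy} gives the stated value. In general $\rho_k=\mu_{c,s}$ with $s=\prod_{j<k}(1-h_j)$, so $-\ln s\geq\sum_{j<k}h_j$. Now drop the first three terms in the parentheses of~\eqref{eqn:energy}, which are nonnegative.
\end{proof}

In particular, every constant step size $h\in(0,1)$, however small, drives the energy to infinity. This accounts for the growth observed numerically in \cite[Figure 2]{XL25}.

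\begin{thebibliography}{9}

\bibitem{AGS08}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\newblock {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
\newblock Birkh\"auser, Basel, second edition, 2008.

\bibitem{JKO98}
R.~Jordan, D.~Kinderlehrer, and F.~Otto.
\newblock The variational formulation of the Fokker--Planck equation.
\newblock {\em SIAM J. Math. Anal.}, 29(1):1--17, 1998.

\bibitem{XL24}
Y.~Xu and Q.~Li.
\newblock Forward-Euler time-discretization for Wasserstein gradient flows can be wrong.
\newblock arXiv:2406.08209, 2024.

\bibitem{XL25}
Y.~Xu and Q.~Li.
\newblock Forward Euler for Wasserstein gradient flows: breakdown and regularization.
\newblock arXiv:2509.13260, 2025.

\end{thebibliography}

\end{document}
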